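\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathop{\rm E}\nolimits}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Pathwise Execution with Uncertain Market Impact]{Pathwise Analysis of an Optimal Execution Problem with Uncertain Market Impact of Unknown Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the execution problem of Ishitani and Kato, in which a convex permanent market impact is multiplied by the increments of an observed non-decreasing noise $L$, without assuming any law for $L$. The unaffected price has a constant non-positive expected return, and proceeds are averaged over market noise. We first compute the largest proceeds $R(m)$ that a trader can guarantee when the total $L_T=m$ is known in advance. Our main result is that this knowledge is not needed for continuous noise: for each $\eps>0$, one strategy earns at least $R(L_T)-\eps$ on every continuous path. This fails when the expected return is positive. For impact functions of bounded elasticity and totals in a compact range, jumps of size at most $\delta$ cost $O(\delta\log(1/\delta))$, and this order cannot be improved in general. The guarantee equals the optimal value for a constant impact at the realized average level exactly when the impact is a power and the expected return is zero. In that case, with strictly convex impact, no market noise, and rapidly fluctuating light-tailed L\'evy noise with positive drift, one strategy is nearly optimal on the large deviation scale for all noise laws and all degrees of risk aversion.
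\end{abstract}

\maketitle

\section{Introduction and the Model}\label{sec_intro}

Ishitani and Kato \cite{IK1,IK2} describe uncertain market impact (MI) by multiplying a convex impact function by the increments of a subordinator. They find that such noise lowers the expected cost of liquidation. They also point out that the level of MI has two competing measures, the drift $\gamma$ and the mean $\tilde\gamma$ of the subordinator. They leave open what happens when MI is nonlinear and the trader is risk-averse, when the noise comes from trading volume, and when it depends on the time of day. In this paper we drop the law of the noise altogether and ask what a trader can secure path by path.

We begin with the model. In \cite{IK2}, a trader who sells at speed $\zeta_r$ receives $\zeta_re^{X_r}dr$, where
\begin{equation}\label{SDE}
dX_r=\sigma(X_r)dB_r+b(X_r)dr-g(\zeta_r)dL_r .
\end{equation}
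Here the Brownian motion $B$ is the market noise, $b$ and $\sigma$ are bounded and Lipschitz, and $L$ is an independent subordinator that the trader observes. As there, $g$ is convex and continuously differentiable on $[0,\infty)$ with $g(0)=0$. We assume in addition that $g(\zeta)>0$ for $\zeta>0$, and that the expected return is constant:
\[
b+\sigma^2/2\equiv-\mu .
\]
Except in Proposition \ref{prop_drift}, we take $\mu\ge0$. This covers the examples of \cite{IK2}, where $\mu$ is written $\tilde\mu$.

Fix a horizon $T>0$ and initial holdings $\Phi>0$, and normalize the initial price to $1$. Let $\cL$ be the set of non-decreasing right-continuous paths $L:[0,T]\to[0,\infty)$ with $L_0=0$. Let $\cL_\delta$ consist of those whose jumps $\Delta L_r$ are at most $\delta$, so that $\cL_0$ is the set of continuous paths. We call $L_T$ the \emph{total} of $L$.

A \emph{strategy} assigns measurably to each $L\in\cL$ a non-negative caglad function $(\zeta_r)_{0\le r\le T}$. We require that $\zeta_r$ depend only on $(L_v)_{v\le r}$, that $\int_0^T\zeta_rdr\le\Phi$, and that $\|\zeta\|_\infty=\sup_{r,L}\zeta_r$ be finite. These are the admissibility conditions of \cite{IK2}, read pathwise. We write $\cA$ for the set of strategies and put
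\begin{equation}\label{dyn}
\begin{gathered}
S_r=\exp\Big(-\mu r-\int_{(0,r]}g(\zeta_v)dL_v\Big),\\
W_r=W_r(\zeta,L)=\int_0^r\zeta_vS_vdv,\qquad \varphi_r=\Phi-\int_0^r\zeta_vdv .
\end{gathered}
\end{equation}
If $\sigma=0$, then $W_T$ is the amount that the trader receives. In general, $e^{X_r}$ is $S_r$ times the stochastic exponential of $\int\sigma(X)dB$. So for any noise independent of $B$, $W_T$ is the conditional expectation of the proceeds given $L$. Finally, let
\[
\bar V(\ell)=\sup_{\zeta\in\cA}W_T\big(\zeta,(\ell r)_r\big)
\]
be the optimal value for a deterministic MI of known constant level $\ell\ge0$. This is the problem of Kato \cite{Kato,KatoS}.

We first find an explicit formula for the largest amount $R(m)$ that can be guaranteed when the total $m$ is known but its timing is not. The schedule that achieves it depends on $m$, and both the shares sold and the damage to the price are irreversible. One would therefore expect ignorance of $m$ to be costly. Our main result, Theorem \ref{th_main}, says that it is not. For every $\eps>0$ there is a single strategy with
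\[
W_T\ge R(L_T)-\eps\qquad\text{for all }L\in\cL_0 .
\]
The noise may be non-stationary, singular, or generated in response to the trader's own orders. We then show that the restrictions on $\mu$ and on jumps are both needed, and we find the order of the cost of small jumps. For a power MI function and $\mu=0$ we have $R(L_T)=\bar V(L_T/T)$. A trader who knows nothing about a continuous noise then does as well, up to $\eps$ and on every path, as an informed trader facing a constant MI at the same average level. This leads to results on risk aversion, which we obtain in the absence of market noise.

Earlier work on robust execution addresses different uncertainties. Schied \cite{Schied} obtains strategies that are robust to the law of the price but require the MI parameters. Moazeni, Coleman and Li \cite{MCL} optimize against a prescribed set of MI parameters, and Park and Van Roy \cite{PVR} learn fixed parameters statistically.

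Our method is closer to online learning. We use Blackwell's idea of protecting several inequalities at once \cite{Blackwell}, together with exponential weights \cite{Vovk,Cover}. Sorin \cite{Sorin} and Kwon and Mertikopoulos \cite{KM} showed that, in continuous time, exponential weights have arbitrarily small regret against the best fixed action. In their setting an action has no lasting effect. With an inventory constraint, the optimum in hindsight can in general be matched only up to a factor \cite{EFKT,ISSS,Lin}. The closest result in spirit is that of Mannor, Tsitsiklis and Yu \cite{MTY}, who show for repeated games with an average constraint that a convexified benchmark is attainable in the long run. Here the horizon is fixed, and every sale changes all later prices. The step that handles this is a monotonicity property of the shadow price of time (Lemma \ref{lem_mult}(iv)).

Section \ref{sec_known} treats a known total, and Section \ref{sec_unknown} contains the main theorem and its limits. Section \ref{sec_risk} compares uncertain with deterministic MI and discusses risk aversion. Examples follow in Section \ref{sec_ex}, and Section \ref{sec_concl} concludes. The proofs are collected in Section \ref{sec_proof}.

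\section{The Value Function for a Known Total}\label{sec_known}

For $v>0$, define
\begin{equation}\label{def_theta}
\theta(v)=\frac1{g^{-1}(1/v)},\qquad
\chi(v)=\frac{v\theta'(v)}{\theta(v)}=\frac{g(\zeta)}{\zeta g'(\zeta)}\bigg|_{\zeta=1/\theta(v)} .
\end{equation}
The function $\theta$ is an increasing $C^1$ bijection of $(0,\infty)$, and $\chi$ is the reciprocal of the elasticity of $g$. Given $\kappa,\eta\ge0$, write
\[
D(v)=\kappa+(\eta+\mu v)\theta(v).
\]
For a remaining time $t>0$, holdings $\varphi>0$, $y>0$ and $m\ge0$, set
\begin{align}
\Gamma(t,\varphi,y)&=\min_{\kappa,\eta\ge0}\Big\{\kappa\varphi+\eta t-\int_0^y\log D(v)\,dv\Big\},\label{def_Gamma}\\
R(t,\varphi,m)&=\sup_{y>0}\ y\exp\Big(\frac{\Gamma(t,\varphi,y)-m}{y}-1\Big).\label{def_R}
\end{align}
We abbreviate $R(T,\Phi,m)$ to $R(m)$. By Lemma \ref{lem_R}, this is a continuous convex function that decreases from $R(0)=\Phi$ to $0$.

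For $m>0$, the supremum defining $R(m)$ is attained at a unique point $y_m$. Let $(\kappa,\eta)$ be the unique minimizer for $\Gamma(T,\Phi,y_m)$. Up to a common factor, $\kappa$ and $\eta$ are the shadow prices of shares and of time. Put $r^*=\int_0^{y_m}\theta/D\,dv$, which is at most $T$, and define a deterministic schedule by
\begin{equation}\label{schedule}
r=\int_{v_r}^{y_m}\frac{\theta(v)}{D(v)}dv,\qquad \zeta^m_r=\frac1{\theta(v_r)}\qquad(0\le r<r^*),
\end{equation}
with $\zeta^m_r=0$ afterwards. It sells at most $\Phi$ shares, but its speed is unbounded near $r^*$. Stopping just before $r^*$ gives an element of $\cA$. Since $S\le1$, the resulting loss is small uniformly in $L$.

\begin{theorem}\label{th_known}
Let $\mu\ge0$ and $m>0$.
\begin{itemize}
\item[(i)] For every $L\in\cL$,
\[
W_T(\zeta^m,L)\ge R(m)\exp\Big(-\frac{L_T-m}{y_m}\Big).
\]
\item[(ii)] For every $\zeta\in\cA$ and $\eps>0$, there is an $L\in\cL_0$ with $L_T=m$ and $W_T(\zeta,L)\le R(m)+\eps$. Hence
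\begin{equation}\label{minimax}
R(m)=\sup_{\zeta\in\cA}\ \inf_{L\in\cL_0,\ L_T\le m}W_T(\zeta,L),
\end{equation}
and the same holds with $\cL$ in place of $\cL_0$.
\item[(iii)] If $\mu=0$, then the path $L^m_r=\eta\int_0^r\chi(v_u)du$ has total $m$, and
\[
\sup_{\zeta\in\cA}W_T(\zeta,L^m)=R(m).
\]
\end{itemize}
\end{theorem}

\begin{remark}
In (ii), the strategy may depend on $m$, and the path is built in response to it. When $\mu=0$, (iii) says more: $R(m)$ cannot be exceeded on $L^m$ even by a trader who is shown the whole path in advance. The density of $L^m$ is inversely proportional to the elasticity of $g$ at the speed $\zeta^m_r$.
\end{remark}

\section{Execution When the Total Is Unknown}\label{sec_unknown}

The following is our main theorem.

\begin{theorem}\label{th_main}
Let $\mu\ge0$. For every $\eps>0$ there are $\delta>0$ and $\zeta^{(\eps)}\in\cA$ such that
\begin{equation}\label{main}
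W_T(\zeta^{(\eps)},L)\ge R(L_T)-\eps\qquad\text{for all }L\in\cL_\delta .
\end{equation}
In particular, $\zeta^{(\eps)}$ is $\eps$-optimal in \eqref{minimax} for all $m$ simultaneously.
\end{theorem}

No bound on $L_T$ is assumed. By Theorem \ref{th_known}(ii), the statement becomes false if $R$ is increased at any one point.

We now describe the strategy. For $z>0$, let
\begin{equation}\label{def_P}
P(t,\varphi,z)=\max_{y>0}\{y\log z+\Gamma(t,\varphi,y)\},
\end{equation}
and let $Y(t,\varphi,z)$ be the maximizer. Each tangent to $R$ at a positive total has the form $m\mapsto(P(T,\Phi,z)-m)/z$. Choose finitely many values $z_1,\dots,z_N$ and a small $a>0$, and put
\begin{equation}\label{def_A}
A^i_r=z_iW_r+L_r+P(T-r,\varphi_r,z_iS_r)-P(T,\Phi,z_i).
\end{equation}
This is the margin by which the trader can still meet the $i$th linear guarantee. With $y_i=Y(T-r,\varphi_r,z_iS_r)$, define weights $\pi_i$, a mean $\bar y$ and a speed $\bar\zeta$ by
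\begin{equation}\label{feedback}
\pi_i=\frac{e^{-A^i_r/a}}{\sum_je^{-A^j_r/a}},\qquad
\bar y\,\theta(\bar y)=\sum_i\pi_i\,y_i\theta(y_i),\qquad
\bar\zeta=\frac1{\theta(\bar y)} .
\end{equation}
The trader sells at speed $\bar\zeta$, which is recomputed whenever $r+L_r$ has grown by a small fixed amount. Selling stops when little time, few shares or little of the price remain.

\begin{remark}
The term $L_r$ cancels in $\pi_i$. Thus $\bar\zeta$ is a function of time, cash, holdings and price only.
\end{remark}

The sign of the expected return matters.

\begin{proposition}\label{prop_drift}
Let $\mu<0$, and define $R(m)$ for $m\ge0$ by the right side of \eqref{minimax}. Then there is an $\eps>0$ such that no strategy satisfies $W_T\ge R(L_T)-\eps$ for all $L\in\cL_0$.
\end{proposition}

When the price is rising, a trader who has seen no impact should wait, and this conflicts with protection against impact that comes later.

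Jumps are the other obstacle. To measure their cost, we use the following condition, which every power function satisfies:
\[
[G]\qquad\limsup_{\zeta\to\infty}\frac{\zeta g'(\zeta)}{g(\zeta)}<\infty .
\]

\begin{theorem}\label{th_jump}\
\begin{itemize}
\item[(i)] Assume $\mu\ge0$ and $[G]$, and let $M\subset(0,\infty)$ be a compact interval. There is a constant $C$ such that, for all small $\delta>0$, some strategy satisfies
\[
W_T\ge R(L_T)-C\delta\log\frac1\delta-C\sum_{r\le T}\Delta L_r1_{\{\Delta L_r>\delta\}}
\]
for every $L\in\cL$ with $L_T\in M$.
\item[(ii)] Let $\mu=0$ and $g(\zeta)=\alpha_0\zeta^p$ with $\alpha_0>0$ and $p>1$. There are a compact interval $M\subset(0,\infty)$ and $c>0$ with the following property. For all small $\delta>0$ and every strategy, some $L\in\cL_\delta$ with $L_T\in M$ satisfies
\[
W_T\le R(L_T)-c\,\delta\log\frac1\delta .
\]
\end{itemize}
\end{theorem}

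Thus jumps do not lower the guarantee if the total is known, and ignorance of the total does not lower it if there are no jumps. A loss can arise only from the two together.

\section{Effect of Uncertainty in MI beyond the Risk-neutral Framework}\label{sec_risk}

Proposition 4.1 of \cite{IK2} compares the expected proceeds under L\'evy noise with $\bar V(\tilde\gamma)$, where $\tilde\gamma=\E[L_1]$. The next theorem determines when such a comparison holds on every continuous path, with the realized average $L_T/T$ in place of the mean.

\begin{theorem}\label{th_power}
Let $\mu\ge0$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\eps>0$, some strategy satisfies $W_T\ge\bar V(L_T/T)-\eps$ for all $L\in\cL_0$.
\item[(b)] $R(m)=\bar V(m/T)$ for all $m\ge0$.
\item[(c)] $\mu=0$, and $g(\zeta)=\alpha_0\zeta^p$ for some $\alpha_0>0$ and $p\ge1$.
\end{itemize}
\end{theorem}

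To interpret this, assume (c) and $\sigma=0$. For any continuous noise process and any non-decreasing utility function $U:\mathbb R\to\mathbb R$,
\[
\E\big[U(W_T(\zeta^{(\eps)},L))\big]\ge\E\big[U(\bar V(L_T/T)-\eps)\big].
\]
Apart from $\eps$, the right side is the value in a market where a constant level is drawn from the law of $L_T/T$ and announced before trading. So, whatever the attitude to risk, neither fluctuation of the level nor ignorance of it hurts. Under (c), Theorem \ref{th_known}(i) and Jensen's inequality also give $\sup_\zeta\E[W_T]\ge\bar V(\E[L_T]/T)$ for every noise process with finite mean, with or without jumps.

We now return to L\'evy noise. Let $(L_r)_{r\ge0}$ be a subordinator with drift $\gamma$ and L\'evy measure $\nu$. Put
\[
\Lambda(\lambda)=\log\E[e^{\lambda L_1}],\qquad\Lambda^*(\ell)=\sup_\lambda\{\lambda\ell-\Lambda(\lambda)\}.
\]
The rapidly fluctuating noise $L^n_r=L_{nr}/n$ has the same $\gamma$ and $\tilde\gamma$ as $L$. Its variance is of order $1/n$, so we consider risk aversion of order $n$. For a continuous non-decreasing function $F$ on $[0,\Phi]$, with modulus of continuity $\omega_F$, set
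\[
J_n(\zeta)=-\frac1n\log\E\big[\exp\big(-nF(W_T(\zeta,L^n))\big)\big].
\]
The choice $F(w)=\rho w$ gives constant absolute risk aversion $n\rho$. The choice $F(w)=\rho\log(w_0+w)$ gives constant relative risk aversion $1+n\rho$ with initial cash $w_0>0$.

\begin{theorem}\label{th_LD}
Let $\mu=\sigma=0$ and $g(\zeta)=\alpha_0\zeta^p$ with $p>1$. Assume that $\gamma>0$, $\nu\ne0$, and $\Lambda$ is finite everywhere. Then
\[
\lim_{n\to\infty}\sup_{\zeta\in\cA}J_n(\zeta)=J^*:=\inf_{\ell\ge\tilde\gamma}\big\{F(\bar V(\ell))+T\Lambda^*(\ell)\big\}.
\]
Moreover, the strategy $\zeta^{(\eps)}$ of Theorem \ref{th_main}, which depends on none of $n$, $\gamma$, $\nu$ and $F$, satisfies
\[
\liminf_{n\to\infty}J_n(\zeta^{(\eps)})\ge J^*-\omega_F(\eps).
\]
\end{theorem}

In this regime, risk aversion changes the trader's valuation, which is governed by a level $\ell\ge\tilde\gamma$. It does not require a different strategy.

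\section{Examples}\label{sec_ex}

We revisit the two MI functions considered in \cite[Section 5]{IK2}.

\subsection{Log-Linear Impact}

Let $g(\zeta)=\alpha_0\zeta$ and $\mu=0$. At a constant level $\ell$, every complete liquidation yields $(1-e^{-\alpha_0\ell\Phi})/(\alpha_0\ell)$. By Theorem \ref{th_power},
\[
R(L_T)=\frac{1-e^{-\alpha_0\Phi L_T/T}}{\alpha_0L_T/T}.
\]
This is the formula of \cite[Theorem 5.1]{IK2} with $L_T/T$ in place of $\gamma$, but the strategy is quite different. A nearly block liquidation, which is optimal there, guarantees almost nothing here. If it lasts for a time $d$ and the total $m$ is spread evenly over that time, the proceeds are at most $d/(\alpha_0m)$.

\subsection{Log-Quadratic Impact \& Gamma Distribution}

First let $g(\zeta)=\alpha_0\zeta^p$ with any $p>1$, so that $\theta(v)=(\alpha_0v)^{1/p}$ and $\chi=1/p$. When $m\Phi^p$ is large enough, conditions \eqref{KKT} and \eqref{total} below are satisfied by $\kappa=0$, $\eta=\mu y/(e^{\mu T}-1)$ and $y=pm$. Lemma \ref{lem_R}(ii) then gives
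\begin{equation}\label{large}
R(m)=\frac{1-e^{-\mu T}}{\mu}\,(p\alpha_0m)^{-1/p}.
\end{equation}
For $\mu=0$, these expressions are read as limits.

For $p=2$, $\mu>0$ and large holdings, Kato \cite[Section 5.2]{Kato} found that $\bar V(\ell)=\sqrt{1-e^{-2\mu T}}/(2\sqrt{\alpha_0\ell\mu})$. Hence
\[
\frac{R(\ell T)}{\bar V(\ell)}=\Big(\frac{\tanh(\mu T/2)}{\mu T/2}\Big)^{1/2}.
\]
At the value $\mu T=0.05$ used in \cite{IK2}, this ratio exceeds $0.9998$. So for large holdings, (b) of Theorem \ref{th_power} fails there only slightly.

The Gamma noise $\nu(dz)=\alpha_1z^{-1}e^{-z/\beta_1}dz$ does not satisfy the moment condition of Theorem \ref{th_LD}, but Theorem \ref{th_jump}(i) applies to it. Let $M$ contain $\tilde\gamma T$ in its interior, and take $\delta=(\log n)^2/n$. The jumps of $L^n$ above $\delta$ have expected sum $T\alpha_1\beta_1e^{-n\delta/\beta_1}$, and the event $L^n_T\notin M$ has probability $O(1/n)$. Therefore
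\[
\E\big[(R(L^n_T)-W_T)^+\big]=O\big((\log n)^3/n\big).
\]
The only information about the noise that this strategy uses is $n$ and $M$.

\section{Concluding Remarks}\label{sec_concl}

For continuous noise and a constant non-positive expected return, the best guarantee for each total can be achieved, up to an arbitrarily small error, without knowing the total. This covers any continuous noise driven by volume or by the time of day. For a power MI function and zero expected return, it identifies the realized average $L_T/T$ as a third measure of the level of MI, besides $\gamma$ and $\tilde\gamma$.

Three restrictions remain. The trader observes $L$, as in \cite{IK2}. Market noise is averaged out, so our statements on risk aversion concern MI risk alone. Finally, MI is permanent. Price recovery resembles a positive expected return, so Proposition \ref{prop_drift} suggests that transient MI behaves differently. We also do not know the best constant in Theorem \ref{th_jump}.

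\section{Proofs}\label{sec_proof}

Since $g$ lies above its tangent at $1/\theta(y)$, we have
\begin{equation}\label{tangent}
\zeta\theta(y)-1\le\chi(y)\big(yg(\zeta)-1\big),\qquad\zeta\ge0,\ y>0,
\end{equation}
with equality at $\zeta=1/\theta(y)$. Taking $\zeta=0$ shows that $\chi\le1$. Hence $\theta(uy)\ge u\theta(y)$ for $0<u\le1$, and $\log\theta$ is integrable at $0$.

We start with two lemmas on $\Gamma$, $R$ and $P$. Put
\[
\Psi(\beta)=\beta\,\Gamma(t,\varphi,1/\beta)-\log\beta-1,
\]
so that $\log R(t,\varphi,m)=\sup_{\beta>0}\{\Psi(\beta)-\beta m\}$.

\begin{lemma}\label{lem_mult}
Let $t,\varphi,y>0$.
\begin{itemize}
\item[(i)] The minimizer $(\kappa,\eta)$ in \eqref{def_Gamma} is unique, differs from $(0,0)$, and is continuous in $(t,\varphi,y)$. It is characterized by
\begin{equation}\label{KKT}
\int_0^y\frac{dv}{D}\le\varphi,\qquad\int_0^y\frac{\theta\,dv}{D}\le t,
\end{equation}
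with equality in the first if $\kappa>0$ and in the second if $\eta>0$.
\item[(ii)] Let $\hat D=\hat D(t,\varphi,y)$ be the value of $D(y)$ at the minimizer. Then $\Gamma$ is $C^1$, with $\Gamma_t=\eta$, $\Gamma_\varphi=\kappa$ and $\Gamma_y=-\log\hat D$.
\item[(iii)] $\Psi$ is concave. At $\beta=1/y$,
\begin{equation}\label{Psi_prime}
\Psi'(\beta)=\int_0^y(\eta+\mu v)\frac{\chi\theta}{D}dv,\qquad\Psi(\beta)-\beta\Psi'(\beta)=\log\frac y{\hat D}.
\end{equation}
If $\Psi'(\beta)>0$, then $\Psi$ meets its tangent at $\beta$ at no other point.
\item[(iv)] For fixed $t$ and $\varphi$, both $\hat D/y$ and $\eta/y$ are non-decreasing in $y$.
\end{itemize}
\end{lemma}

\begin{proof}
(i), (ii). The expression in braces in \eqref{def_Gamma} is jointly continuous with values in $(-\infty,\infty]$, and is finite when $(\kappa,\eta)\ne(0,0)$. It is strictly convex in $(\kappa,\eta)$, because $\theta$ is strictly increasing. It is also coercive, locally uniformly in $(t,\varphi,y)$. So the minimizer exists, is unique and is continuous. At the origin the expression is infinite if $\mu=0$, and its right derivative in $\eta$ is $-\infty$ if $\mu>0$. The origin is therefore excluded. Conditions \eqref{KKT} are the first-order conditions, the one-sided derivatives being computed by monotone convergence. The envelope theorem gives (ii).

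Integrating $1=D/D$ and using \eqref{KKT}, we obtain
\begin{equation}\label{identity}
y=\kappa\varphi+\eta t+\int_0^y\frac{\mu v\theta}{D}dv .
\end{equation}

(iii). Substitute $v=u/\beta$ and rescale the multipliers by $\beta$. This gives
\begin{equation}\label{Psi_min}
\Psi(\beta)=\min_{k,h\ge0}\Big\{k\varphi+ht-1-\int_0^1\log\Big(k+\frac{h+\mu u}{g^{-1}(\beta/u)}\Big)du\Big\}.
\end{equation}
Since $g^{-1}$ is concave and strictly increasing, $-\log g^{-1}(\beta/u)$ is strictly convex in $\beta$. For $c>0$, the map $x\mapsto\log(k+ce^x)$ is convex and strictly increasing. Hence the expression in braces is concave in $\beta$, and strictly so if $h+\mu>0$. Thus $\Psi$ is concave.

By (ii), $\Psi'(1/y)=\Gamma+y\log\hat D-y$, which gives the second formula in \eqref{Psi_prime}. The first follows from \eqref{identity} and the integration by parts
\[
y\log D(y)-\int_0^y\log D\,dv=\int_0^y\frac{\mu v\theta+(\eta+\mu v)\chi\theta}{D}dv .
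\]
If $\Psi'(\beta)>0$, then $\eta+\mu>0$. A strictly concave function then touches $\Psi$ from above at $\beta$, which proves the last assertion.

(iv). By concavity, $\Psi-\beta\Psi'$ is non-decreasing in $\beta$. So $\hat D/y$ is non-decreasing in $y$.

For the second ratio, put $q^*=\mu/(e^{\mu t}-1)$, or $q^*=1/t$ if $\mu=0$. When $\eta>0$, \eqref{KKT} gives $t\le\int_0^ydv/(\eta+\mu v)$, with equality if $\kappa=0$. Thus the continuous function $\eta/y$ takes values in $[0,q^*]$, and equals $q^*$ when $\kappa=0$. It suffices to show that it has a positive derivative on the open set where $0<\eta/y<q^*$.

On that set both multipliers are positive, so both conditions in \eqref{KKT} are equalities. Their Jacobian in $(\kappa,\eta)$ is minus the Gram matrix of $1$ and $\theta$ in $L^2(D^{-2}dv)$, which is invertible. Hence $(\kappa,\eta)$ is $C^1$ in $y$, and
\[
\int_0^y\frac{\kappa'+\eta'\theta}{D^2}dv=\frac1{\hat D},\qquad
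\int_0^y\frac{\theta(\kappa'+\eta'\theta)}{D^2}dv=\frac{\theta(y)}{\hat D}.
\]
Let $\bar\theta\in(0,\theta(y))$ be the mean of $\theta$ on $(0,y)$ with weight $D^{-2}$. Eliminating $\kappa'$ yields
\begin{equation}\label{eta_prime}
\eta'\int_0^y\Big(1-\frac{\bar\theta}{\theta}\Big)\frac{\theta^2}{D^2}dv=\frac{\theta(y)-\bar\theta}{\hat D}.
\end{equation}
The integral equals $\int_0^y(\theta-\bar\theta)^2D^{-2}dv$, so it is positive. Put $c=\eta+\kappa/\theta(y)$. Then $D(v)/\theta(v)\ge c+\mu v$ for $v\le y$, with equality at $v=y$. The integral in \eqref{eta_prime} is therefore at most
\[
\Big(1-\frac{\bar\theta}{\theta(y)}\Big)\int_0^y\frac{dv}{(c+\mu v)^2}
=\Big(1-\frac{\bar\theta}{\theta(y)}\Big)\frac{y}{c(c+\mu y)}
=\frac yc\cdot\frac{\theta(y)-\bar\theta}{\hat D}.
\]
So $\eta'\ge c/y>\eta/y$, as required.
\end{proof}

\begin{lemma}\label{lem_R}
Let $t,\varphi>0$.
\begin{itemize}
\item[(i)] $R(t,\varphi,\cdot)$ is convex, non-increasing and continuous on $[0,\infty)$, with $R(t,\varphi,0)=\varphi$. For $m>0$ and any $y$ with $\varphi\theta(y)\le t$,
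\begin{equation}\label{R_bounds}
\varphi\,e^{-\mu\varphi\theta(y)-m/y}\le R(t,\varphi,m)\le\min\Big\{\varphi,\frac{et}{\theta(m)}\Big\}.
\end{equation}
\item[(ii)] For $m>0$, the maximizer $y$ in \eqref{def_R} exists, is unique, and is continuous in $(t,\varphi,m)$. It is characterized by
\begin{equation}\label{total}
m=\int_0^y(\eta+\mu v)\frac{\chi\theta}{D}dv .
\end{equation}
The function $R$ is $C^1$ on $(0,\infty)^3$, and at the maximizer
\[
(R,\ R_t,\ R_\varphi,\ R_m)=(y,\ \eta,\ \kappa,\ -1)/\hat D .
\]
\item[(iii)] The maximizer $Y$ in \eqref{def_P} is the unique solution of $\hat D(t,\varphi,Y)=z$. It is continuous and at most $z\varphi$, and
\begin{equation}\label{ratio}
1\le\frac{Y(t,\varphi,z)}{Y(t,\varphi,z')}\le\frac z{z'}\qquad(z\ge z').
\end{equation}
The function $P$ is $C^1$ and is convex in $\log z$. With the multipliers taken at $Y$, we have $P_t=\eta$, $P_\varphi=\kappa$ and $zP_z=Y$. Finally,
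\begin{equation}\label{Fenchel}
P(t,\varphi,z)\le zR(t,\varphi,m)+m\qquad(m\ge0),
\end{equation}
with equality if $m>0$ and $z=-1/R_m(t,\varphi,m)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i). In \eqref{Psi_min} we have $1/g^{-1}(\beta/u)=\theta(uy)$, where $y=1/\beta$. The choices $(k,h)=(1/\varphi,0)$ and $(k,h)=(0,1/t)$ give
\begin{equation}\label{Psi_upper}
e^{\Psi(1/y)}\le\min\{\varphi,\ et/\theta(y)\}.
\end{equation}
We also have $e^{-m/y}/\theta(y)\le1/\theta(m)$. This is clear for $y\ge m$, and for $y<m$ it follows from $\theta(y)\ge\theta(m)y/m$. The upper bound in \eqref{R_bounds} follows.

Next, apply $\log x\le\varphi x-1-\log\varphi$ under the integral in \eqref{Psi_min}. This gives $\Psi(1/y)\ge\log\varphi-\mu\varphi\theta(y)$ when $\varphi\theta(y)\le t$, which is the lower bound. Convexity and monotonicity are clear from \eqref{def_R}. The bounds on $\Psi$ give the value and the continuity at $m=0$.

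(ii). By \eqref{Psi_upper}, $\Psi(\beta)-\beta m$ tends to $-\infty$ at both ends of $(0,\infty)$. Its maximizers are the solutions of $\Psi'(\beta)=m$, and there is only one by Lemma \ref{lem_mult}(iii). The unique maximizer of a concave function that depends continuously on parameters is continuous. The formulas follow from \eqref{Psi_prime} and the envelope theorem.

(iii). By Lemma \ref{lem_mult}(iv), $y\mapsto\hat D$ is a continuous increasing bijection of $(0,\infty)$. Since $\Gamma_y=-\log\hat D$, its inverse is the maximizer $Y$, and \eqref{ratio} follows from the monotonicity of $\hat D/y$. By \eqref{KKT}, $y/\hat D\le\varphi$, so $Y\le z\varphi$. Convexity is clear from \eqref{def_P}, and the derivatives are given by the envelope theorem. Finally, $1+x\le e^x$ gives
\[
y\log z+\Gamma-m=y\Big(1+\log\frac{ze^{\Psi(1/y)-m/y}}{y}\Big)\le ze^{\Psi(1/y)-m/y}\le zR .
\]
Both inequalities are equalities when $y$ is the maximizer in (ii) and $z=\hat D=y/R$.
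\end{proof}

\subsection{Proof of Theorem \ref{th_known}}

(i). Write $y=y_m$, and let $r(v)$ be the inverse of $r\mapsto v_r$. The schedule \eqref{schedule} satisfies $\zeta^m_rdr=-dv/D(v)$. By \eqref{KKT}, it ends by time $T$ and sells at most $\Phi$ shares. Jensen's inequality gives
\begin{equation}\label{Jensen}
W_T=\int_0^y\frac{S_{r(v)}}{D(v)}dv\ge y\exp\Big(\frac1y\int_0^y\log\frac{S_{r(v)}}{D(v)}dv\Big).
\end{equation}
Since $g(\zeta^m_r)=1/v_r$, Fubini's theorem and \eqref{identity} yield
\[
-\int_0^y\log S_{r(v)}dv=\int_0^y\frac{\mu v\theta}{D}dv+\int_{(0,r^*)}v_rg(\zeta^m_r)dL_r\le y-\kappa\Phi-\eta T+L_T .
\]
Hence $W_T\ge y\exp((\Gamma(T,\Phi,y)-L_T)/y-1)$, which is the assertion.

(ii). At a point $(t,\varphi,m')\in(0,\infty)^3$, let $y$ be the maximizer in \eqref{def_R} and put $\ell(t,\varphi,m')=(\eta+\mu y)\chi(y)$. This function is continuous. Suppose that at time $r$ the path $L$ has slope $\ell(x_r)$, where $x_r=(T-r,\varphi_r,m-L_r)$. By Lemma \ref{lem_R}(ii) and \eqref{tangent},
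\begin{equation}\label{Isaacs}
\frac d{dr}\big(W_r+S_rR(x_r)\big)
=\frac{S_r(\eta+\mu y)}{\hat D}\Big\{\zeta_r\theta(y)-1-\chi(y)\big(yg(\zeta_r)-1\big)\Big\}\le0 .
\end{equation}

We discretize this feedback. Choose $0<\rho<\min\{T,\Phi\}$ with $\rho(1+\|\zeta\|_\infty)\le\eps/2$. By \eqref{R_bounds}, there is a $\rho'\in(0,m)$ such that $R(t,\varphi,m')\ge\varphi-\eps/2$ whenever $t\ge\rho$, $\varphi\le\Phi$ and $m'\le\rho'$. Take a time grid of mesh $d$. On each cell, give $L$ the slope $\ell(x_r)$ computed at the left endpoint $r$. This is well defined, because $\varphi_r$ depends only on the past of $L$. Continue until the first grid point $\tau$ at which $T-\tau\le\rho$, $\varphi_\tau\le\rho$ or $m-L_\tau\le\rho'$.

For small $d$, the point $x_r$ stays in the compact set $[\rho/2,T]\times[\rho/2,\Phi]\times[\rho'/2,m]$ up to time $\tau$, and moves by $O(d)$ on each cell. The slope thus differs from $\ell(x_r)$ by $o(1)$ uniformly as $d\to0$. Since $\zeta$ is bounded, \eqref{Isaacs} holds with an error $o(1)$. For small $d$ we get
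\[
W_\tau+S_\tau R(x_\tau)\le R(m)+\eps/2 .
\]
Extend $L$ linearly after $\tau$ so that $L_T=m$. The proceeds after $\tau$ are at most $S_\tau\min\{\varphi_\tau,\|\zeta\|_\infty(T-\tau)\}$. In each of the three stopping cases this is at most $S_\tau R(x_\tau)+\eps/2$. Hence $W_T\le R(m)+\eps$. Together with (i), this proves \eqref{minimax}.

(iii). Let $\mu=0$. By \eqref{total}, $\eta>0$. Hence $r^*=T$, and $L^m_T=m$ by \eqref{total} again. In the rest of this proof, $\theta$, $\chi$ and $D$ are evaluated at $v_r$, so that $\dot v_r=-D/\theta$.

For any schedule run against $L^m$, put $Z_r=D(y_m)S_r$. Under $\zeta^m$ we have $Z_r=D(v_r)$, because both sides start at $D(y_m)$ and solve $\dot Z=-\eta\chi Z/v_r$. By \eqref{Jensen}, $W_T(\zeta^m,L^m)=y_m/D(y_m)=R(m)$. Define
\[
k_r=\frac{v_r}{\eta\theta},\qquad f(z)=\int_0^z\Big(1-\frac\kappa u\Big)^+du .
\]
Then $\dot k_r=-(1-\chi)D/(\eta\theta^2)$. For an arbitrary schedule, \eqref{tangent} and $\eta\theta=D-\kappa$ give
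\begin{align*}
\zeta_r(Z_r-\kappa)+\frac d{dr}\big(k_rf(Z_r)\big)
&\le(Z_r-\kappa)^+\Big(\zeta_r-\frac{\chi v_rg(\zeta_r)}\theta\Big)+\dot k_rf(Z_r)\\
&\le\frac{1-\chi}\theta\Big\{(Z_r-\kappa)^+-\frac D{D-\kappa}f(Z_r)\Big\}.
\end{align*}
As a function of $Z_r=z$, the expression in braces vanishes for $z\le\kappa$. For $z>\kappa$, its derivative is $1-(1-\kappa/z)/(1-\kappa/D)$. It is therefore largest at $z=D$. Under $\zeta^m$, both inequalities are equalities and $Z_r=D$. So at each time the left side is largest under $\zeta^m$.

Integrate over $[0,r]$ and let $r\uparrow T$. The term $k_rf(Z_r)$ is always non-negative, and under $\zeta^m$ it is at most $v_r$, which tends to $0$. Thus
\[
D(y_m)W_T(\zeta,L^m)-\kappa\int_0^T\zeta_rdr\le D(y_m)R(m)-\kappa\int_0^T\zeta^m_rdr .
\]
By \eqref{KKT}, $\kappa\int_0^T\zeta^m_rdr=\kappa\Phi\ge\kappa\int_0^T\zeta_rdr$. Hence $W_T(\zeta,L^m)\le R(m)$. Truncations of $\zeta^m$ approach this bound.\qed

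\subsection{Proof of Theorems \ref{th_main} and \ref{th_jump}(i)}

The next lemma shows that the speed \eqref{feedback} protects the weighted margin against the noise and against the passage of time at once.

\begin{lemma}\label{lem_agg}
Fix $t,\varphi>0$, and put $H(y)=\eta+\mu y$, where $\eta$ is the multiplier at $(t,\varphi,y)$. Let $y_1,\dots,y_N>0$ satisfy $y_i/y_j\le K$ for all $i,j$, and let $(\pi_i)$ be a probability vector. Define $\bar y$ by \eqref{feedback} and put $d_i=y_i/\bar y-1$. Then
\begin{align}
&\sum_i\pi_id_i\le-\frac{\chi(\bar y)^2}{2K}\sum_i\pi_id_i^2,\label{agg_noise}\\
&\sum_i\pi_iH(y_i)\Big(\frac{\theta(y_i)}{\theta(\bar y)}-1\Big)\ge0 .\label{agg_time}
\end{align}
\end{lemma}

\begin{proof}
Write $\chi=\chi(\bar y)$. Since $\bar y$ lies between the smallest and the largest $y_i$, we have $0<1+(1-\chi)d_i\le K$. Inequality \eqref{tangent} at $\bar y$, with $\zeta=1/\theta(y_i)$, reads
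\[
\frac{\theta(\bar y)}{\theta(y_i)}\le\frac{1+(1-\chi)d_i}{1+d_i}.
\]
Therefore
\[
\frac{y_i\theta(y_i)}{\bar y\theta(\bar y)}\ge\frac{(1+d_i)^2}{1+(1-\chi)d_i}
=1+(1+\chi)d_i+\frac{\chi^2d_i^2}{1+(1-\chi)d_i}.
\]
The left side has $\pi$-mean $1$, and $1+\chi\le2$. This proves \eqref{agg_noise}.

Put $q=H(\bar y)/\bar y\ge0$. By Lemma \ref{lem_mult}(iv), $H(y)/y$ is non-decreasing. Hence $(H(y_i)-qy_i)(\theta(y_i)-\theta(\bar y))\ge0$ for each $i$. The sum in \eqref{agg_time} is thus at least
\[
q\sum_i\pi_iy_i\Big(\frac{\theta(y_i)}{\theta(\bar y)}-1\Big)=q\Big(\bar y-\sum_i\pi_iy_i\Big)=-q\bar y\sum_i\pi_id_i ,
\]
which is non-negative by \eqref{agg_noise}.
\end{proof}

\begin{proposition}\label{prop_key}
Let $M\subset(0,\infty)$ be a compact interval. There is a constant $C$ with the following property. For every $a\in(0,1/2)$, there are $c_a>0$ and a strategy such that
\[
W_T\ge R(m)-Ca\log\frac1a-C\sum_{r\le T}\Delta L_r1_{\{\Delta L_r>c_aa\}}
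\]
for all $m\in M$ and all $L\in\cL$ with $L_T\le m$. Under $[G]$, $c_a$ can be chosen independent of $a$.
\end{proposition}

\begin{proof}
In this proof, $C$ denotes constants that depend only on $g,\mu,T,\Phi$ and $M$.

\emph{Step 1: the tangents.} For $m\in M$, the numbers $-1/R'(m)$ lie in a compact interval $[z_-,z_+]\subset(0,\infty)$. Put $K=z_+/z_-$. Choose an $a$-dense subset $\{z_1,\dots,z_N\}$ of this interval with $N\le C/a$. The function $z\mapsto(P(T,\Phi,z)-m)/z$ is Lipschitz on the interval, uniformly in $m\in M$. The equality case of \eqref{Fenchel} therefore gives
\begin{equation}\label{grid}
\max_i\frac{P(T,\Phi,z_i)-m}{z_i}\ge R(m)-Ca,\qquad m\in M .
\end{equation}
By \eqref{R_bounds} and \eqref{Fenchel}, we have $P(t,\varphi,z)\le z\varphi$ and $P(t,\varphi,z)\le a/2+ezt/\theta(a/2)$. So there is a positive $\rho<\min\{T,\Phi,1\}$ such that, for $\varphi\le\Phi$ and $s\le1$,
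\begin{equation}\label{small_P}
P(t,\varphi,z_is)\le a\qquad\text{if }\min\{t,\varphi,s\}<\rho .
\end{equation}

\emph{Step 2: the strategy.} Write $x_r=(r,W_r,\varphi_r,S_r)$ and
\[
\cK_\rho=[0,T-\rho]\times[0,\Phi]\times[\rho,\Phi]\times[\rho,1].
\]
The quantities $y_i,\pi_i,\bar y,\bar\zeta$ in \eqref{feedback} are continuous functions on $\cK_{\rho/2}$. By \eqref{ratio}, $y_i/y_j\le K$. Put
\[
c_a=\min_{\cK_{\rho/2}}\frac{\chi(\bar y)^2}{2K}>0 .
\]
We have $\bar y\le z_+\Phi$, and $[G]$ says that $\chi$ is bounded away from $0$ on $(0,z_+\Phi]$. So under $[G]$ we may replace $c_a$ by a smaller constant that is independent of $a$.

We apply the feedback with piecewise constant speeds, as is usual in differential games \cite{KS}. Let $d>0$ and $r_0=0$. While $x_{r_j}\in\cK_\rho$, set
\[
r_{j+1}=\inf\{r:\ r+L_r\ge r_j+L_{r_j}+d\},\qquad\zeta_r=\bar\zeta(x_{r_j})\ \text{ on }(r_j,r_{j+1}].
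\]
Stop selling at the first time $\tau=r_j$ with $x_{r_j}\notin\cK_\rho$. Each step lasts at most $d$ and increases $r+L_r$ by at least $d$, so there are finitely many steps. For small $d$ we have $\tau<T$ and $\varphi_\tau>0$. Thus $\zeta\in\cA$.

For $r\in(r_j,r_{j+1}]$ we have $|x_{r-}-x_{r_j}|=O(d)$, uniformly in $L$. By uniform continuity, we can fix $d$ so small that, for $0<r\le\tau$, we have $x_{r-}\in\cK_{\rho/2}$ and
\begin{equation}\label{hold}
|\zeta_r-\bar\zeta(x_{r-})|+|g(\zeta_r)-g(\bar\zeta(x_{r-}))|\le a .
\end{equation}

\emph{Step 3: the margins.} All coefficients below are evaluated at $x_{r-}$, and $H$ and $d_i$ are as in Lemma \ref{lem_agg}. Let $\kappa_i$ be the first multiplier at $y_i$. By Lemma \ref{lem_R}(iii), $z_iS_{r-}-\kappa_i=H(y_i)\theta(y_i)$. The chain rule for functions of bounded variation shows that the continuous part of $A^i$ on $[0,\tau]$ has differential
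\[
H(y_i)\big(\zeta_r\theta(y_i)-1\big)dr+\big(1-y_ig(\zeta_r)\big)dL^c_r ,
\]
where $L^c$ is the continuous part of $L$. Since $P$ is convex in $\log z$,
\[
\Delta A^i_r\ge\big(1-y_ig(\zeta_r)\big)\Delta L_r .
\]
Now $H(y_i)\theta(y_i)\le z_+$, $y_i\le z_+\Phi$ and $g(\bar\zeta)=1/\bar y$. So \eqref{hold} gives
\begin{align}
dA^{i,c}_r&\ge H(y_i)\Big(\frac{\theta(y_i)}{\theta(\bar y)}-1\Big)dr-d_i\,dL^c_r-Ca\,(dr+dL^c_r),\label{A_cont}\\
\Delta A^i_r&\ge-(d_i+Ca)\Delta L_r .\label{A_jump}
\end{align}

\emph{Step 4: the soft minimum.} Put $\Theta_r=-a\log\sum_ie^{-A^i_r/a}$. Then $\Theta_0=-a\log N$ and $\Theta_r\le\min_iA^i_r$. By \eqref{A_cont} and Lemma \ref{lem_agg},
\[
d\Theta^c_r=\sum_i\pi_i\,dA^{i,c}_r\ge-Ca\,(dr+dL^c_r).
\]
At a jump, put $u=\Delta L_r/a$. By \eqref{A_jump},
\[
\Delta\Theta_r\ge-a\log\sum_i\pi_ie^{ud_i}-Ca\,\Delta L_r .
\]
Since $d_i\le K$, the first term on the right is at least $-K\Delta L_r$. If $u\le c_a$, it is non-negative. Indeed, in that case $ud_i\le1$, and \eqref{agg_noise} gives
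\[
\sum_i\pi_ie^{ud_i}\le1+u\sum_i\pi_id_i+u^2\sum_i\pi_id_i^2\le1 .
\]
Adding these estimates and using $L_T\le\max M$, we obtain
\[
\min_iA^i_\tau\ge\Theta_\tau\ge-a\log N-Ca-K\sum_{r\le T}\Delta L_r1_{\{\Delta L_r>c_aa\}} .
\]
By \eqref{def_A}, \eqref{small_P} and $L_\tau\le m$, we have $z_iW_T\ge P(T,\Phi,z_i)-m-a+A^i_\tau$ for every $i$. Divide by $z_i$ and apply \eqref{grid}.
\end{proof}

To prove Theorem \ref{th_main}, choose $M=[m_-,m_+]$ with $R(0)-R(m_-)\le\eps/2$ and $R(m_+)\le\eps$. In Proposition \ref{prop_key}, choose $a$ with $Ca\log(1/a)\le\eps/2$, and put $\delta=c_aa$. If $L_T\le m_+$, then \eqref{main} follows by taking $m=\max\{L_T,m_-\}$. If $L_T>m_+$, it holds because $W_T\ge0$.

For Theorem \ref{th_jump}(i), write $c_a=c$, and take $a=\delta/c$ and $m=L_T$.\qed

\subsection{Proof of Proposition \ref{prop_drift}}

Let $R^0$ be the function \eqref{def_R} for $\mu=0$, and put $w=R^0(T,\Phi,1)>0$. The price in \eqref{dyn} lies between its value for $\mu=0$ and $e^{|\mu|T}$ times that value. Hence $R(1)\ge w$. Also $R(0)=\Phi e^{|\mu|T}$. By \eqref{R_bounds}, there is a $t\in(0,T)$ with $e^{|\mu|T}R^0(t,\Phi,1)<w/2$.

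Suppose that a strategy meets the guarantee with error $\eps$. On the path $L\equiv0$, each share sold before $T-t$ earns at least $e^{|\mu|T}(1-e^{-|\mu|t})$ less than the terminal price. Thus $W_{T-t}\le\eps/(1-e^{-|\mu|t})$ on that path, and hence on every path that vanishes on $[0,T-t]$.

Apply Theorem \ref{th_known}(ii) with $\mu=0$ on the interval $[T-t,T]$. It gives such a path, continuous and with total $1$, on which the later proceeds are at most $w/2$. Therefore
\[
w-\eps\le\frac{\eps}{1-e^{-|\mu|t}}+\frac w2 ,
\]
which is false for small $\eps$.\qed

\subsection{Proof of Theorem \ref{th_jump}(ii)}

We hide the level in the intensity of a Poisson process and sum the squared estimation errors over time. This is the mechanism behind the logarithmic lower bounds of universal prediction \cite{Rissanen}. Each error is bounded by Le Cam's two-point method \cite[Chapter 2]{Tsybakov}.

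Rescaling $L$, we may assume that $\alpha_0=1$. Put $f_\ell(t)=t^{1-1/p}(p\ell)^{-1/p}$. A direct calculation shows that
\[
G_\ell(t,\zeta)=f_\ell'(t)-\zeta+\ell\zeta^pf_\ell(t)\ge0,
\]
with equality only at $\zeta=\xi_\ell(t):=(p\ell t)^{-1/p}$. Consequently, at level $\ell$, the proceeds over a period of length $t$ are at most $f_\ell(t)$ times the initial price.

By \eqref{large}, we can fix $\gamma>0$ such that $R(\ell T)=f_\ell(T)$ for all $\ell\ge\gamma$. Put $I=[2\gamma,2.2\gamma]$ and $M=[\gamma T,3\gamma T]$. Choose $r_0\in(0,T/2]$ with $f_\gamma(r_0)\le f_{2\gamma}(T)/10$.

Let $\ell$ be uniform on $I$. Given $\ell$, let $\Pi$ be a Poisson process of intensity $(\ell-\gamma)/\delta$. Set $L_r=\gamma r+\delta\Pi_r$ on $[0,r_0]$, and give $L$ the slope $\ell$ afterwards. Then $L\in\cL_\delta$ and $\E[L_T\mid\ell]=\ell T$. By Chebyshev's inequality, the event $L_T\notin M$ has probability $O(\delta)$. By convexity, $\E[R(L_T)]\ge\E[f_\ell(T)]$. Since $|R(L_T)-W_T|\le\Phi$, it suffices to prove that
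\begin{equation}\label{goal}
\mathcal E:=\E[f_\ell(T)-W_T]\ge c\,\delta\log(1/\delta)
\end{equation}
for small $\delta$. All constants below are independent of $\delta$ and of the strategy.

We have $W_T\le W_{r_0}+S_{r_0}f_\ell(T-r_0)$. Since $dL_r\ge\gamma\,dr$, we also have $W_{r_0}\le f_\gamma(r_0)$. Moreover $0.9f_{2\gamma}(T)\le f_\ell(T)\le f_{2\gamma}(T)$ for $\ell\in I$. If $\E[S_{r_0}]\le3/4$, these bounds give $\mathcal E\ge f_{2\gamma}(T)/20$, and \eqref{goal} holds. So assume that $\E[S_r]\ge3/4$ for all $r\le r_0$.

Let $G^\delta_\ell$ be $G_\ell$ with $\ell\zeta^p$ replaced by $\gamma\zeta^p+(\ell-\gamma)(1-e^{-\delta\zeta^p})/\delta$. Applying Dynkin's formula to $W_r+S_rf_\ell(T-r)$, conditionally on $\ell$, we get
\[
\mathcal E\ge\E\int_0^{r_0}S_r\,G^\delta_\ell(T-r,\zeta_r)\,dr .
\]
For $\ell\in I$, $t\in[T/2,T]$ and $\zeta\ge0$,
\begin{equation}\label{gap}
G^\delta_\ell(t,\zeta)\ge c_1\min\{(\zeta-\xi_\ell(t))^2,1\}-C\delta .
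\end{equation}
Indeed, above a fixed speed we have $G^\delta_\ell\ge\gamma\zeta^pf_\ell(t)-\zeta\ge1$. Below that speed $G^\delta_\ell\ge G_\ell-C\delta$, and $G_\ell$ is convex in $\zeta$ with a nondegenerate minimum $0$ at $\xi_\ell(t)$.

Fix $r\in[\delta,r_0]$ and put $s=c_2\sqrt{\delta/r}$. For $\ell,\ell+s\in I$, the relative entropy between the two laws of $(\Pi_v)_{v\le r}$ is at most $rs^2/(\gamma\delta)=c_2^2/\gamma$. Choose $c_2\le|I|/9$ so small that, by Pinsker's inequality, their total variation distance is at most $1/4$.

There is a $c_3>0$ with $|\xi_\ell(T-r)-\xi_{\ell+s}(T-r)|\ge2c_3s$. Let $E_r$ be the event that $|\zeta_r-\xi_\ell(T-r)|\ge c_3s$, where $\ell$ is the true level. Since $\zeta_r$ is a function of $(\Pi_v)_{v\le r}$, the conditional probabilities of $E_r$ at the levels $\ell$ and $\ell+s$ add up to at least $3/4$. Averaging over $\ell$ shows that $E_r$ has probability at least $\frac12\cdot\frac34\cdot\frac89=\frac13$. As $S_r\le1$, it follows that $\E[S_r1_{E_r}]\ge\frac13-\frac14=\frac1{12}$. By \eqref{gap},
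\[
\mathcal E\ge c_4\int_\delta^{r_0}\frac\delta r\,dr-C\delta ,
\]
which proves \eqref{goal}.\qed

\subsection{Proof of Theorem \ref{th_power}}

We have $R(0)=\bar V(0)=\Phi$, and $R(m)\le\bar V(m/T)$ by Theorem \ref{th_known}(i). So (a) implies (b) by Theorem \ref{th_known}(ii), and (b) implies (a) by Theorem \ref{th_main}. Under (c), $\chi=1/p$, so the path $L^m$ is linear. Theorem \ref{th_known}(iii) then gives (b).

Assume (b), fix $m>0$, and take $L_r=mr/T$. Then
\[
R(m)\le W_T(\zeta^m,L)\le\bar V(m/T)=R(m).
\]
So \eqref{Jensen} is an equality, and $S_r/D(v_r)$ is constant on $[0,r^*)$. Its logarithmic derivative is $-\mu-m/(Tv_r)+D'(v_r)/\theta(v_r)$. Writing $\eta_m$ for the multiplier, we obtain
\[
(\eta_m+\mu v)\chi(v)=m/T,\qquad0<v<y_m .
\]
Thus $1/\chi$ is affine near $0$, with slope $\mu T/m$. This holds for every $m>0$, so $\mu=0$. Hence $\chi$ is constant on $(0,y_m)$. By \eqref{total}, $y_m\ge m$, so $\chi$ is a constant $1/p\in(0,1]$ on $(0,\infty)$. By \eqref{def_theta}, $\zeta g'(\zeta)=pg(\zeta)$, which gives (c).\qed

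\subsection{Proof of Theorem \ref{th_LD}}

By Theorem \ref{th_power}, $\bar V(\ell)=R(\ell T)$. This function is continuous, positive and non-increasing. We write $\mathbb P$ for the underlying probability.

\emph{Lower bound.} Let $\delta$ be as in Theorem \ref{th_main}. On the event $L^n\in\cL_\delta$, the strategy $\zeta^{(\eps)}$ satisfies
\[
F(W_T)\ge F(\bar V(L^n_T/T))-\omega_F(\eps).
\]
The complement has probability at most $nT\nu((n\delta,\infty))$. This decays faster than every exponential, because $\Lambda$ is finite everywhere. Since $F$ is bounded, the complement does not affect the limit.

The variable $L^n_T$ is the average of $n$ independent copies of $L_T$. The theorems of Cram\'er and Varadhan \cite[Theorems 2.2.3 and 4.3.1]{DZ} therefore give, for every bounded continuous $f$,
\[
-\frac1n\log\E\big[e^{-nf(L^n_T/T)}\big]\longrightarrow\inf_{\ell\ge0}\{f(\ell)+T\Lambda^*(\ell)\}.
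\]
Take $f=F\circ\bar V$. As $f$ is non-increasing and $\Lambda^*(\tilde\gamma)=0$, the infimum is $J^*$. Hence $\liminf_nJ_n(\zeta^{(\eps)})\ge J^*-\omega_F(\eps)$.

\emph{Upper bound.} Fix $\ell\ge\tilde\gamma$. Since $\nu\ne0$, there is a $\lambda\ge0$ with $\Lambda'(\lambda)=\ell$. Define $\mathbb Q_n$ by the density $\exp(n\lambda L^n_T-nT\Lambda(\lambda))$. Under this Esscher transform, $L$ is a subordinator on $[0,nT]$ with drift $\gamma$, L\'evy measure $e^{\lambda z}\nu(dz)$ and mean rate $\ell$. We claim that
\begin{equation}\label{claim}
\limsup_{n\to\infty}\ \sup_{\zeta\in\cA}\E_{\mathbb Q_n}[W_T]\le\bar V(\ell).
\end{equation}

Put
\[
g_n(\zeta)=\gamma g(\zeta)+n\int_{(0,\infty)}\big(1-e^{-g(\zeta)z/n}\big)e^{\lambda z}\nu(dz).
\]
For each strategy, $S_r\exp(\int_0^rg_n(\zeta_v)dv)$ is a bounded positive $\mathbb Q_n$-martingale. Using its terminal value as a density, we see that $\E_{\mathbb Q_n}[W_T]$ is at most the supremum of
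\[
\int_0^T\zeta_r\exp\Big(-\int_0^rg_n(\zeta_v)dv\Big)dr
\]
over deterministic schedules.

Fix $\xi>0$ and $\ell'\in(0,\ell)$. Where $\zeta_r>\xi$, we have $\zeta_r\le g_n(\zeta_r)\,\xi/(\gamma g(\xi))$. These times thus contribute at most $\xi/(\gamma g(\xi))$ to the integral. For large $n$ we have $g_n\ge\ell'g$ on $[0,\xi]$. Since $g_n$ is non-decreasing, the remaining times contribute at most the proceeds of the schedule $\min\{\zeta_r,\xi\}$ at level $\ell'$, and so at most $\bar V(\ell')$. Letting $\xi\to\infty$ and $\ell'\uparrow\ell$ proves \eqref{claim}, because $p>1$.

Now let $\eps'>0$. By \eqref{claim}, Markov's inequality and the law of large numbers, the event
\[
\{W_T\le\bar V(\ell)+\eps',\ L^n_T\le\ell T+\eps'\}
\]
has $\mathbb Q_n$-probability at least some $c>0$, for all large $n$ and all $\zeta\in\cA$. Its $\mathbb P$-probability is then at least $c\exp(-nT\Lambda^*(\ell)-n\lambda\eps')$. Hence
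\[
\limsup_{n\to\infty}\ \sup_{\zeta\in\cA}J_n(\zeta)\le F(\bar V(\ell))+\omega_F(\eps')+T\Lambda^*(\ell)+\lambda\eps' .
\]
Let $\eps'\downarrow0$ and take the infimum over $\ell$. Together with the lower bound, in which $\eps$ is arbitrary, this completes the proof.\qed

\end{document}
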